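# A Short Proof of the Exactness of a Cutting Plane Algorithm for Reliable Facility Location under Uncertain Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Li et al. (2022), which states that their cutting plane algorithm solves the distributionally robust reliable uncapacitated facility location problem in finitely many iterations. We give a short proof that uses no linear programming duality, extreme points, or supermodularity. The validity of the cuts comes from discarding all terms but one in a sum of nonpositive numbers. For nonnegative demands, any nonempty compact ambiguity set, and exactly solved subproblems, the proof shows that the algorithm stops at an optimal solution within $2^{|J|}+1$ iterations, where $J$ is the set of candidate facilities. A brief reduction from satisfiability also reproves the NP-hardness of the separation problem for the general ambiguity set of Li et al.

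*Key words:* Uncapacitated facility location, Facility disruptions, Distributionally robust optimization, Cutting plane, Finite convergence

## 1. Introduction

In the uncapacitated facility location problem (UFLP), a planner pays to open facilities, and each customer is then served by the cheapest open one. In the reliable version (RUFLP), open facilities can fail. A storm or a flood may disable several of them together, and the joint distribution of the failures is seldom known. Li et al. (2022) therefore minimize the setup cost plus the worst expected service cost over an ambiguity set of distributions.

Their main result (Theorem 1 in their paper) is that a cutting plane method, Algorithm CP, solves this model exactly in finitely many iterations. Their proof writes the service cost as a linear program and dualizes it. It then builds a Benders algorithm over the dual extreme points, exhibits a dual optimum in closed form, and transforms the resulting Benders cut into the cut of Algorithm CP. Termination is obtained by counting extreme points of the ambiguity set.

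None of these steps is needed. In a given scenario a customer uses only one facility, and the term of the cut that belongs to this facility already proves the cut valid. The contributions of this paper are as follows.

- We prove the theorem from this observation and the definitions alone. The proof is also simpler than the route through supermodularity, which is the shortest alternative we know.
- With nonnegative demands and exactly solved subproblems, the proof covers every nonempty compact ambiguity set and every choice among optimal solutions. It bounds the number of iterations by $2^{|J|}+1$. The bound of Li et al. is $2^{|J|}$ times the number of extreme points of the ambiguity set.
- As a by-product of the study, we reprove the NP-hardness of their general separation problem by a direct reduction.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the algorithm and the theorems, and Section 5 concludes. The proofs are in Appendix A, and Appendix B compares the main proof with the supermodular route.

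## 2. Literature Review

### 2.1. On the Reliable Facility Location Problems

Snyder and Daskin (2005) study independent failures with a common probability, and Cui et al. (2010) let the probability depend on the site. Lu et al. (2015) allow arbitrary dependence with prescribed marginals. The model, the algorithm, and the two results reproved here are due to Li et al. (2022).

### 2.2. On the Benders and Submodular Cuts

For one customer and one scenario, the cut of Algorithm CP is the classical Benders cut of the UFLP; see Cornuéjols et al. (1980), Magnanti and Wong (1981), and Fischetti et al. (2017). Up to sign, it is also the submodular inequality of Nemhauser et al. (1978), on which Nemhauser and Wolsey (1981) base a constraint generation method.

Closest to this paper is the work of Wu and Küçükyavuz (2018). They prove finite convergence of that method for two-stage stochastic programs with submodular recourse, citing Nemhauser and Wolsey for the validity of the cuts. Park and Bansal (2024) use submodularity to derive cuts for distributionally robust interdiction.

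We claim no novelty for the inequality, and its direct verification for the deterministic UFLP may well be folklore. Our point is that this verification can replace both duality and supermodularity in the proof of the theorem of Li et al.

### 2.3. On the Finite Convergence of Decomposition Methods

With a binary first stage, termination follows once each cut is tight at the point that generated it. We borrow this standard argument, which appears in Laporte and Louveaux (1993). Bansal et al. (2018) and Luo and Mehrotra (2019) prove finite convergence for distributionally robust models with a binary first stage. Luo and Mehrotra note that the ambiguity set may have infinitely many extreme points.

## 3. Model Formulation

We keep the notation of Li et al. (2022). Let $I$ and $J$ be the finite sets of customers and candidate facilities. Customer $i$ has demand $d_i\ge 0$. Facility $j$ costs $f_j$ to open and serves customer $i$ at unit cost $c_{ij}$. Unserved demand incurs the unit penalty $c_{i0}$.

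A decision $\boldsymbol x\in\{0,1\}^{|J|}$ has $x_j=1$ if facility $j$ is open. A scenario $\boldsymbol\xi\in\Xi:=\{0,1\}^{|J|}$ has $\xi_j=1$ if facility $j$ is online. The penalty is treated as a dummy facility $0$ that is open in every decision and online in every scenario. The service cost is

$$
Q(\boldsymbol x,\boldsymbol\xi):=\sum_{i\in I}d_i\min_{j\in J\cup\{0\}\,\mid\,x_j\xi_j=1}c_{ij}.
$$

The distribution $\boldsymbol p=(p_{\boldsymbol\xi})_{\boldsymbol\xi\in\Xi}$ of the random scenario $\tilde{\boldsymbol\xi}$ belongs to an ambiguity set $P$. Given sets $A_k,B_k\subseteq J$ and bounds $\underline q_k\le\overline q_k$, Li et al. take $P$ to consist of all distributions with

$$
\mathrm{Prob}\big(\tilde\xi_j=1\ \forall j\in A_k,\ \ \tilde\xi_j=0\ \forall j\in B_k\big)\in[\underline q_k,\overline q_k],\qquad k=1,\dots,n. \tag{1}
$$

This set is compact. The problem to be solved, model (4) in their paper, is

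$$
\mathcal P:\quad\min_{\boldsymbol x\in\{0,1\}^{|J|},\ \eta\in\mathbb R}\Big\{\sum_{j\in J}f_jx_j+\eta\ \Big|\ \eta\ge\mathbb E_{\boldsymbol p}[Q(\boldsymbol x,\tilde{\boldsymbol\xi})]\quad\forall\boldsymbol p\in P\Big\}.
$$

## 4. The Cutting Plane Algorithm

Let $\boldsymbol z_j$ be the $j$th unit vector for $j\in J$, and let $\vee$ denote the componentwise maximum. For $\boldsymbol p\in P$ and $\boldsymbol y\in\{0,1\}^{|J|}$, define

$$
L_{\boldsymbol p,\boldsymbol y}(\boldsymbol x):=\mathbb E_{\boldsymbol p}[Q(\boldsymbol y,\tilde{\boldsymbol\xi})]+\sum_{j\in J}\Big(\mathbb E_{\boldsymbol p}[Q(\boldsymbol y\vee\boldsymbol z_j,\tilde{\boldsymbol\xi})]-\mathbb E_{\boldsymbol p}[Q(\boldsymbol y,\tilde{\boldsymbol\xi})]\Big)x_j. \tag{2}
$$

**Algorithm CP** (Li et al. 2022)

**Step 0.** Choose a nonempty finite set $\Lambda\subseteq P\times\{0,1\}^{|J|}$.

**Step 1.** Find an optimal solution $(\boldsymbol x^*,\eta^*)$ of

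$$
\mathcal{RP}:\quad\min_{\boldsymbol x\in\{0,1\}^{|J|},\ \eta\in\mathbb R}\Big\{\sum_{j\in J}f_jx_j+\eta\ \Big|\ \eta\ge L_{\boldsymbol p,\boldsymbol y}(\boldsymbol x)\quad\forall(\boldsymbol p,\boldsymbol y)\in\Lambda\Big\}.
$$

**Step 2.** Compute $Z_{sep}(\boldsymbol x^*):=\max_{\boldsymbol p\in P}\mathbb E_{\boldsymbol p}[Q(\boldsymbol x^*,\tilde{\boldsymbol\xi})]$ and a maximizer $\boldsymbol p^*$.

**Step 3.** If $\eta^*\ge Z_{sep}(\boldsymbol x^*)$, stop and return $(\boldsymbol x^*,\eta^*)$. Otherwise, add $(\boldsymbol p^*,\boldsymbol x^*)$ to $\Lambda$ and go to Step 1.

The optima in Steps 1 and 2 exist when $P$ is nonempty and compact. We require $\Lambda\ne\emptyset$ only because $\mathcal{RP}$ is otherwise unbounded. One may instead start from $\Lambda=\emptyset$ with $\eta^*=-\infty$ and an arbitrary $\boldsymbol x^*$, and the proof is unchanged.

**Theorem 1.** *Let $d_i\ge0$ for all $i\in I$, and let $P$ be a nonempty compact set of distributions on $\Xi$, such as any nonempty set of the form (1). Whichever optimal solutions are chosen in Steps 1 and 2, Algorithm CP stops within $2^{|J|}+1$ iterations and returns an optimal solution of $\mathcal P$.*

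The proof is in Appendix A.1. The freedom of choice in Step 2 is a slight gain over the original termination argument, which takes $\boldsymbol p^*$ to be an extreme point of $P$. A maximizer need not be extreme: at $\boldsymbol x^*=\boldsymbol 0$, every member of $P$ is a maximizer.

Theorem 1 says nothing about the cost of an iteration. Li et al. show in their Theorem 2 that Step 2 is NP-hard, and this also has a short proof, given in Appendix A.2.

**Theorem 2.** *For ambiguity sets given in the form (1), computing $Z_{sep}(\boldsymbol x)$ is NP-hard, even if $P$ is known to be nonempty, there is one customer, and $\boldsymbol x$ opens one facility.*

The reduction adapts the familiar encoding of satisfiability in probabilistic satisfiability (Georgakopoulos et al. 1988). It gives their Theorem 2 as stated. Their longer proof also treats the subclass in which $P$ prescribes exactly the first two moments, which our reduction does not cover.

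## 5. Conclusions

Algorithm CP is exact because each customer uses one facility per scenario, and it is finite because no decision generates a cut twice. The proof never compares two scenarios. It therefore applies verbatim when the unit costs and the nonnegative demands depend arbitrarily on $\boldsymbol\xi$, although Step 2 may then be harder to carry out. We do not claim that the bound $2^{|J|}+1$ is sharp.

## Appendix A: Proofs of Theorems

### A.1. Proof of Theorem 1

*Proof.* We first show that, for all $\boldsymbol p\in P$ and $\boldsymbol x,\boldsymbol y\in\{0,1\}^{|J|}$,

$$
L_{\boldsymbol p,\boldsymbol y}(\boldsymbol x)\le\mathbb E_{\boldsymbol p}[Q(\boldsymbol x,\tilde{\boldsymbol\xi})],\qquad\text{with equality if }\boldsymbol x=\boldsymbol y. \tag{3}
$$

If $\boldsymbol x=\boldsymbol y$, every term of the sum in (2) vanishes, because either $x_j=0$ or $\boldsymbol y\vee\boldsymbol z_j=\boldsymbol y$.

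For the inequality, fix a customer $i$ and a scenario $\boldsymbol\xi$. Let $g(\boldsymbol u):=\min_{j\in J\cup\{0\}\mid u_j\xi_j=1}c_{ij}$ be the customer's unit cost under decision $\boldsymbol u$. Let $k$ attain the minimum for $\boldsymbol u=\boldsymbol x$, so that $x_k=\xi_k=1$, and put $\boldsymbol z_0:=\boldsymbol 0$. Then

$$
g(\boldsymbol y)+\sum_{j\in J}\big(g(\boldsymbol y\vee\boldsymbol z_j)-g(\boldsymbol y)\big)x_j\ \le\ g(\boldsymbol y\vee\boldsymbol z_k)\ \le\ c_{ik}\ =\ g(\boldsymbol x). \tag{4}
$$

Indeed, opening a facility cannot increase $g$, so every term of the sum is nonpositive. The first inequality discards the terms with $j\ne k$. The second holds because $k$ is online and open under $\boldsymbol y\vee\boldsymbol z_k$. Multiplying (4) by $p_{\boldsymbol\xi}d_i\ge0$ and summing over $i$ and $\boldsymbol\xi$ gives (3).

By the inequality in (3), $\mathcal{RP}$ is a relaxation of $\mathcal P$. When the algorithm stops, $(\boldsymbol x^*,\eta^*)$ is optimal for $\mathcal{RP}$ and feasible for $\mathcal P$, and hence optimal for $\mathcal P$.

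Once Step 3 has added $(\boldsymbol p^*,\boldsymbol x^*)$, the equality in (3) forces any later solution $(\boldsymbol x^*,\eta)$ of $\mathcal{RP}$ to satisfy $\eta\ge L_{\boldsymbol p^*,\boldsymbol x^*}(\boldsymbol x^*)=Z_{sep}(\boldsymbol x^*)$. The algorithm therefore stops if a decision ever recurs, and there are only $2^{|J|}$ decisions. $\square$

### A.2. Proof of Theorem 2

*Proof.* Take a formula in conjunctive normal form with variables $1,\dots,m$ and $n$ clauses, none containing both a variable and its negation. Let $J=\{1,\dots,m+1\}$ and $\boldsymbol x=\boldsymbol z_{m+1}$. Use one customer with demand $1$, penalty $1$, and zero shipment costs, so that $Q(\boldsymbol x,\boldsymbol\xi)=1-\xi_{m+1}$.

For clause $k$, let $A_k$ consist of its negated variables, and let $B_k$ consist of its unnegated variables together with $m+1$. Set $\underline q_k=\overline q_k=0$. The $k$th event in (1) then says that $\xi_{m+1}=0$ and $(\xi_1,\dots,\xi_m)$ falsifies clause $k$.

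Thus $P$ consists of all distributions supported on scenarios in which $\xi_{m+1}=1$ or $(\xi_1,\dots,\xi_m)$ satisfies the formula. In particular, $P$ is nonempty. Moreover, $Z_{sep}(\boldsymbol x)$ equals $1$ if the formula is satisfiable and $0$ otherwise. $\square$

## Appendix B: Comparison with the Supermodular Route

Theorem 1 can also be assembled from the works cited in Sections 2.2 and 2.3. With the cited results proved in full, that route reaches the outer inequality of (4) in two stages.

(i) One proves that $g$ is supermodular. This is done by computing $g(\boldsymbol u\vee\boldsymbol z_j)-g(\boldsymbol u)=\xi_j\min\{0,c_{ij}-g(\boldsymbol u)\}$ and checking that this increment is nondecreasing in $\boldsymbol u$.

(ii) One proves the inequality of Nemhauser et al. (1978). The facilities open in $\boldsymbol x$ but not in $\boldsymbol y$ are added to $\boldsymbol y$ one at a time, and $g(\boldsymbol x\vee\boldsymbol y)-g(\boldsymbol y)$ is written as a telescoping sum. Each increment is bounded using (i), and monotonicity gives $g(\boldsymbol x)\ge g(\boldsymbol x\vee\boldsymbol y)$.

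The summation over customers and scenarios and the final counting are the same as in Appendix A.1. The saving is that the single line (4) replaces both stages, with no formula for the increments, no comparison between increments, and no chain of intermediate decisions. Supermodularity becomes a consequence: for distinct $a,b\in J$, taking $\boldsymbol x=\boldsymbol y\vee\boldsymbol z_a\vee\boldsymbol z_b$ in (4) gives

$$
g(\boldsymbol y\vee\boldsymbol z_a)+g(\boldsymbol y\vee\boldsymbol z_b)\le g(\boldsymbol y)+g(\boldsymbol y\vee\boldsymbol z_a\vee\boldsymbol z_b).
$$

This saving is smaller than the one over the original proof. The supermodular route also keeps the advantage of applying to any nonincreasing supermodular service cost, whereas (4) uses the fact that each customer's cost is a minimum.
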